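# Robust model averaging and Stein's phenomenon under contamination

Claude

*Autonomous unpublished manuscript*

**Abstract:** On clean data, model averaging can have smaller risk than the full model at every parameter value. We ask whether this guarantee survives the outliers for which robust model averaging is designed. We study convex generalised M regression of fixed dimension $p\ge2$ with a fraction $r/\sqrt n$ of arbitrary outliers. An estimator is judged by its worst asymptotic excess prediction error at each local perturbation of the clean distribution. Under a support condition, the answer is governed by the convex hull of the values of the influence function. If this set is semialgebraic, it determines an effective dimension, and the full-model estimator can be dominated if and only if the effective dimension exceeds two. A volume test handles general sets, apart from borderline cases. For Gaussian designs with population hat-matrix weights and independent symmetric errors, no estimator dominates the full model in any dimension, however small $r>0$ is. For Huber-type losses and locally correct candidates, we derive the limit law of the robust jackknife model averaging estimator and give conditions under which its maximal risk exceeds that of the full model. Finally, in isotropic problems whose dimension diverges after the sample size, we find the exact trade-off between the gain and the worst-case cost of averaging, together with a weight that attains it.

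*Key words and phrases:* Admissibility, cross-validation, generalised M estimators, influence function, model averaging, Stein effect.

## 1. Introduction

Model averaging combines the estimators from several candidate models with data-driven weights. Widely used weight choices include the Mallows criterion (Hansen, 2007) and the jackknife criterion (Hansen and Racine, 2012). One of the strongest arguments for averaging is that it can be harmless. Hansen (2014) showed that Mallows averaging over suitably grouped nested models has smaller asymptotic risk than the full model at every local parameter value. Hansen (2016) and Cheng et al. (2019) obtained such dominance for likelihood and moment estimators, and Sen and Saleh (1987) studied shrinkage of M-estimators. These results rest on the phenomenon found by Stein (1956): the usual estimator of a normal mean is admissible in dimensions one and two only. In all of them the full-model estimator is asymptotically unbiased.

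To cope with outliers, Wang et al. (2024) and You et al. (2025) built model averaging on generalised M (GM) estimators. The latter proposed robust jackknife model averaging (RJMA). They proved that its prediction error is asymptotically optimal in ratio and that its influence function is bounded, and they left its limit distribution open. Neither property tells us whether averaging is still harmless when outliers are present. Such risk comparisons are usually made over shrinking contamination neighbourhoods (Hampel et al., 1986; Rieder, 1994). That theory is mainly concerned with minimax bounds, as is the work on local misspecification by Armstrong and Kolesár (2021), Bonhomme and Weidner (2022) and Andrews et al. (2026). A minimax bound does not decide dominance. Hodges and Lehmann (1952), Bickel (1984) and Armstrong et al. (2024) trade the gain at a small model against the maximal risk, with an unbiased estimator available in the large model. Montiel Olea et al. (2023) showed that partial identification makes every rule admissible in a class of treatment choice problems.

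In this paper we study when any estimator can dominate the full-model GM-estimator if a fraction $r/\sqrt n$ of the sample is arbitrary. The dimension is fixed, and the clean distribution ranges over all bounded local perturbations of a reference distribution. The mechanism is simple. On clean data a small shrinkage adds a squared bias of second order, which the saving in variance can outweigh. Outliers can push in the same direction as the shrinkage, and the added squared bias is then of first order. We obtain three results.

First, we replace Stein's critical dimension by a volume test on the set of biases that outliers can create (Theorems 1 and 2). The test is necessary and sufficient for semialgebraic sets. It does not involve $r>0$, and it gives back Stein's theorem when the bias set is $\{0\}$. For the Gaussian design of You et al. (2025), with the population form of their leverage weights, it shows that the Stein effect is absent in every dimension.

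Second, for Huber-type losses and locally correct candidates, we obtain the limit law of RJMA under contamination (Theorem 3). Suppose the candidates share one leverage weight and some direction of maximal bias lies outside all proper submodels. Then the maximal risk of RJMA is strictly larger than that of the full model for every $r>0$.

Third, we measure the size of the effect in isotropic problems, letting the dimension diverge after the sample size (Theorem 4). We find the smallest worst-case cost at which any estimator can secure a given gain, and an explicit averaging weight attains it. There is a sharp threshold. A positive gain has vanishing cost exactly when the worst squared bias is asymptotically smaller than the variance that the small model saves.

Section 2 sets up the framework, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows Section 4.

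## 2. Model framework and risk under contamination

Let $z_i=(x_i,y_i)$, $i=1,\dots,n$, be independent and identically distributed in $\mathcal X\times\mathbb R$, where $\mathcal X\subset\mathbb R^p$ and $p\ge2$ is fixed. There is a fixed number $M\ge2$ of candidate models. Model $m$ uses a subvector $x_{(m)}$ of $x$, and only model $M$ uses all of $x$. Given a loss $\rho$ and nonnegative leverage weights $h_m$, the GM-estimator $\widehat\Theta_{(m)}$ minimises
$$\sum_{i=1}^n h_m(x_i)\rho(y_i-x_i^T\Theta) \tag{2.1}$$
over the vectors $\Theta\in\mathbb R^p$ supported on model $m$. Write $h=h_M$, and let $\widehat\Theta^{[-i]}_{(m)}$ be the fit without observation $i$. The RJMA estimator is $\widehat\Theta_J=\sum_m\widehat w_m\widehat\Theta_{(m)}$, where $\widehat w$ minimises
$$\mathrm{RCV}_n(w)=\sum_{i=1}^n h(x_i)\rho\Big(y_i-\sum_{m=1}^M w_m x_i^T\widehat\Theta^{[-i]}_{(m)}\Big)$$
over the unit simplex $\mathcal W$. Any measurable choice of minimisers is allowed.

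Fix a reference distribution $P$ with coefficient vector $\Theta_0$, and put $\varepsilon=y-x^T\Theta_0$. The final prediction error under a distribution $G$ is
$$\mathrm{FPE}_G(\Theta)=\mathrm E_G\big[h(x)\{\rho(y-x^T\Theta)-\rho(\varepsilon)\}\big].$$
Subtracting $\rho(\varepsilon)$ removes the need for error moments.

Let $\mathcal G$ be the set of bounded measurable functions $g$ with $\mathrm E_Pg=0$. The clean distribution is $dP_{n,g}=(1+g/\sqrt n)\,dP$ for an unknown $g\in\mathcal G$. The data are drawn from
$$G_{n,g,Q}=(1-r/\sqrt n)P_{n,g}+(r/\sqrt n)Q, \tag{2.2}$$
where $Q$ is an arbitrary distribution on $\mathcal X\times\mathbb R$. Thus $r\sqrt n$ outliers are expected, in the response and the covariates. The loss is the excess prediction error on clean data,
$$L_{n,g}(\Theta)=2n\{\mathrm{FPE}_{P_{n,g}}(\Theta)-\inf\mathrm{FPE}_{P_{n,g}}\}.$$
The risk of an estimator sequence $T=(T_n)$ is
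$$R_r(g,T)=\lim_{c\to\infty}\limsup_{n\to\infty}\sup_Q\mathrm E_{G_{n,g,Q}}\min\{c,L_{n,g}(T_n)\}. \tag{2.3}$$
We say that $T$ *dominates* $T'$ if $R_r(g,T)\le R_r(g,T')$ for all $g\in\mathcal G$, with strict inequality for some $g$.

**Remark 1.** At the rate $n^{-1/2}$, the bias due to outliers has the same order as the sampling error. Leaving $g$ unrestricted expresses that the error distribution is unknown and that even the full model may be slightly misspecified.

## 3. Asymptotic theory

### 3.1 Admissibility of the full-model estimator

We use the following assumptions.

**Assumption 1.** The loss $\rho$ is convex with bounded right derivative $\psi$, and is differentiable at $\varepsilon$ with $P$-probability one. Further, $\sup_{x\in\mathcal X}h(x)\|x\|<\infty$.

**Assumption 2.** $\mathrm{FPE}_P(\Theta_0+a)=a^THa/2+o(\|a\|^2)$ as $a\to0$, with $H$ positive definite. The standardised influence function $\varphi(z)=H^{-1/2}h(x)\psi(\varepsilon)x$ has a nonsingular covariance matrix $\Sigma$ under $P$.

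Let the *bias set* $\mathcal B$ be the closed convex hull of $\{\varphi(z):z\in\mathcal X\times\mathbb R\}$. Then $\gamma=\max_{b\in\mathcal B}\|b\|$ is the gross-error sensitivity.

**Assumption 3.** $\mathcal B$ is also the closed convex hull of the support of the law of $\varphi(z)$ under $P$.

Assumptions 1 and 2 are standard and imply $\mathrm E_P\varphi=0$. They allow the absolute, quantile and Huber losses, with heteroscedastic or Cauchy errors. Assumption 3 holds if $h$ is continuous, $\mathcal X$ is the support of $x$, and the conditional law of $\varepsilon$ is unbounded in both directions. Indeed, $\varphi(z)$ lies between the two points $\psi(\pm\infty)h(x)H^{-1/2}x$, and these then belong to the support.

**Proposition 1.** *Under Assumptions 1–3, for all $r\ge0$ and $g\in\mathcal G$,*
$$R_r(g,\widehat\Theta_{(M)})=R_r^0:=\operatorname{tr}\Sigma+r^2\gamma^2 .$$

*Proof.* Given in Section S2. □

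Whether this risk can be improved depends on
$$\Psi(a)=\max_{b\in\mathcal B}\|a+b\|^2-\gamma^2,\qquad K_t=\{a\in\mathbb R^p:\Psi(a)\le t\},\qquad v(t)=\operatorname{vol}(K_t).$$
The set $K_t$ consists of the shifts that raise the worst squared bias by at most $t$. Consider the two conditions
$$\liminf_{t\downarrow0}\,t^{1-p}v(t)<\infty, \tag{3.1}$$
$$\int_0^1\{t\,v(t)\}^{-1/p}\,dt<\infty. \tag{3.2}$$

We first treat the limiting Gaussian problem. Let $\mathrm E_\mu$ denote expectation when $Y\sim\mathcal N(\mu,\Sigma)$. For a possibly randomised estimator $U$ based on $Y$, put
$$\mathcal R_r(\theta,U)=\sup_{b\in\mathcal B}\mathrm E_{\theta+rb}\|U-\theta\|^2 .$$
In particular, $\mathcal R_r(\theta,Y)=R_r^0$.

**Theorem 1.** *Let $p\ge2$ and $r>0$, let $\Sigma$ be positive definite, and let $\mathcal B$ be any nonempty compact convex set.*

*(a) Under (3.1), if $\mathcal R_r(\theta,U)\le R_r^0$ for all $\theta$, then $U=Y$ almost surely.*

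*(b) Under (3.2), there is a continuous map $\delta$ with $\mathcal R_r(\theta,\delta(Y))<R_r^0$ for all $\theta$.*

*Proof.* Given in Section S1. □

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $r>0$.*

*(a) Under (3.1), let $T$ be any estimator sequence with $R_r(g,T)\le R_r^0$ for all $g\in\mathcal G$. Then $T_n-\widehat\Theta_{(M)}=o_p(n^{-1/2})$ under $P$, and $R_r(g,T)=R_r^0$ for all $g$.*

*(b) Under (3.2), there is an estimator sequence $T$, constructed from the reference distribution, with $R_r(g,T)<R_r^0$ for all $g\in\mathcal G$.*

*Proof.* Given in Section S2. □

Part (a) covers all estimators, including those that try to detect the outliers. Under (3.1), any choice of candidates and weights that gains at one clean distribution must lose at another.

The two conditions nearly exhaust the possibilities. If (3.1) fails, then $t^{1-p}v(t)\to\infty$, and (3.2) holds as soon as this divergence is as fast as $\log^{p+1}(1/t)$. To obtain explicit criteria, let $\mathcal F=\{b\in\mathcal B:\|b\|=\gamma\}$ be the set of maximal biases, and let $d$ be the codimension of its linear span.

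**Corollary 1.** *Suppose that Assumptions 1–3 hold and $r>0$.*

*(a) If $\mathcal B$ is semialgebraic, there is a number $d^*$ such that $v(t)\asymp t^{\,p-d^*/2}$ as $t\downarrow0$. Whenever such a $d^*$ exists, $\widehat\Theta_{(M)}$ can be dominated if and only if $d^*>2$.*

*(b) If $\mathcal B=-\mathcal B$ and $d\le2$, then (3.1) holds.*

*(c) If $\mathcal B$ is an ellipsoid or a polytope, symmetric about the origin, then $d^*=d$.*

*Proof.* Given in Section S3. □

We call $d^*$ the *effective dimension*. The same criteria apply in the Gaussian problem. There $\mathcal B=\{0\}$ gives $d^*=p$, which is Stein's theorem for $p\ge2$.

**Example 1.** Let $x=(1,\tilde x^T)^T$ with $\tilde x\sim\mathcal N(0,I_{p-1})$. Let $\varepsilon$ be independent of $x$ with a positive, continuous and symmetric density, and let $\rho$ be the absolute or Huber loss. Take
$$h_m(x)=\min\{1,\,1.5k_m/\|x_{(m)}\|^2\},$$
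where $k_m$ is the dimension of model $m$. This is the population form of the hat-matrix weight in You et al. (2025).

The set $\mathcal B$ is symmetric and invariant under orthogonal maps of the last $p-1$ coordinates. Since $h=1$ near $\tilde x=0$, the maximum of $h(x)\|H^{-1/2}x\|$ is attained at some $\tilde x\ne0$. Hence $d\le1$, and the full model cannot be dominated for any $p\ge2$ and $r>0$.

**Example 2.** Take any design satisfying Assumptions 1–3 with an even loss and a standardised weight $h(x)=\min\{1,c/\|H^{-1/2}x\|\}$. If the downweighted covariate values span $\mathbb R^p$, then $d=0$. Thus the clipping that bounds the influence function also removes the Stein effect.

**Example 3.** The effective dimension can be fractional. In the Gaussian problem, take an integer $k\ge1$ and let $\mathcal B$ be the convex hull of the points
$$\big(\pm(1-\|u\|^2-\|u\|^{2k})^{1/2},\,u\big),\qquad u\in\mathbb R^{p-1},\ \|u\|\le1/2 .$$
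Near the origin, $\Psi(a_1,\tilde a)\asymp|a_1|+\|\tilde a\|^{2k/(2k-1)}$. So $d^*=(p-1)/k$, and the Stein effect begins at $p=2k+2$.

### 3.2 Limit law and maximal risk of the RJMA estimator

For the jackknife weights we need more smoothness.

**Assumption 4.** The vector $\Theta_0$ belongs to every candidate model. The function $\psi$ is Lipschitz, and is continuously differentiable near $\varepsilon$ with $P$-probability one. For each $m$, $h_m(x)(1+\|x_{(m)}\|^2)$ is bounded, $\mathrm E_P\{h_m(x)\psi(\varepsilon)x_{(m)}\}=0$, and $H_m=\mathrm E_P\{h_m(x)\psi'(\varepsilon)x_{(m)}x_{(m)}^T\}$ is positive definite.

Under $P_{n,g}$ the omitted coefficients are then of order $n^{-1/2}$, as in Hjort and Claeskens (2003). Huber's loss is covered, but the absolute loss is not. Note that $H_M=H$.

Let $\varphi_m(z)$ be $H^{1/2}$ times the vector $H_m^{-1}h_m(x)\psi(\varepsilon)x_{(m)}$ padded with zeros, so that $\varphi_M=\varphi$. It takes values in $V_m$, the image of the parameter space of model $m$ under $H^{1/2}$. Put
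$$Y_{nm}=n^{-1/2}\sum_{i=1}^n\varphi_m(z_i),\qquad\tau_m=\mathrm E_P\{\varphi^T(\varphi-\varphi_m)\}.$$
For $u_1,\dots,u_M\in\mathbb R^p$, let $\delta_J(u_1,\dots,u_M)=\sum_mw_m^*u_m$, where $w^*$ minimises
$$J(w)=\Big\|u_M-\sum_mw_mu_m\Big\|^2-2\sum_mw_m\tau_m \tag{3.3}$$
over $\mathcal W$. The value of $\delta_J$ does not depend on which minimiser is taken.

**Theorem 3.** *Suppose that Assumptions 1–4 hold.*

*(a) For every $r\ge0$, every $g\in\mathcal G$ and every sequence $Q_n$, under $G_{n,g,Q_n}$,*
$$\sqrt n\,H^{1/2}(\widehat\Theta_J-\Theta_0)=\delta_J(Y_{n1},\dots,Y_{nM})+o_p(1).$$
*The map $\delta_J$ is continuous. If $\mathrm E_{Q_n}\varphi_m\to b_m$ for all $m$, the $Y_{nm}$ are jointly asymptotically normal, with means $\mathrm E_P(g\varphi_m)+rb_m$ and covariances $\mathrm E_P(\varphi_m\varphi_l^T)$.*

*(b) For every $r>0$, we have $\sup_gR_r(g,\widehat\Theta_J)>R_r^0$ in each of the following cases:*

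- *(i) the candidates are nested, $\max_m\tau_m>0$, and (3.1) holds;*
- *(ii) $h_m=h$ for all $m$, and some $b\in\mathcal F$ lies in none of $V_1,\dots,V_{M-1}$.*

*Proof.* Given in Section S4. □

Part (a) is a robust counterpart of the least squares limit theory of Liu (2015). Case (ii) shows that RJMA can fail to dominate even when $d^*>2$, where other estimators succeed.

Case (i) includes Example 1 with Huber's loss, nested locally correct candidates, $k_1\le2$ and $p\ge3$. In that example $h\le1$ and the Cauchy–Schwarz inequality give
$$\tau_1\ge\frac{\mathrm E\psi^2}{\mathrm E\psi'}\big[\mathrm E\min\{\|x\|^2,1.5p\}-k_1\big]>0 .$$

**Remark 2.** Take two candidates with a common weight $h$, let $\Sigma=\sigma^2I$, and let the small model omit $q$ covariates. Then $\delta_J$ is the positive-part James–Stein rule with constant $q\sigma^2$. For $q\ge4$ it dominates the full model at $r=0$. In case (ii), this dominance is lost at every $r>0$.

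### 3.3 The gain and the cost of averaging

We now ask how large the unavoidable loss is. Consider a sequence of regression problems indexed by $q\to\infty$. In each problem the risk is the large-sample limit (2.3).

**Assumption 5.** Each problem satisfies Assumptions 1–4 with $h_m=h$ and $\Sigma=\sigma^2I$, and $\mathcal B$ is a ball centred at the origin. Model 1 keeps $k\ge1$ covariates and omits $q$. The quantities $k,r,\sigma,\gamma$ may depend on $q$, and
$$\kappa_q:=\frac{r\gamma}{\sigma\sqrt q}\to\kappa\in(0,\infty).$$

The isotropy holds for spherical covariates, a radial $h$, independent symmetric errors and Huber's loss. The number $\kappa_q^2$ is the worst squared bias divided by the variance that model 1 saves.

Put $\theta_g=\mathrm E_P(g\varphi)$. Model 1 is correct to first order when $\theta_g\in V_1$. Define the gain and the cost of $T$ by
$$\mathsf G(T)=\inf_{g:\,\theta_g\in V_1}\frac{R_r^0-R_r(g,T)}{q\sigma^2},\qquad\mathsf C(T)=\sup_{g\in\mathcal G}\frac{R_r(g,T)-R_r^0}{q\sigma^2}.$$
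The full model has gain and cost zero. Model 1 has gain one and infinite cost.

For a target gain $0<\alpha\le1$, put
$$c_\xi(\lambda)=\{(1-\lambda)\xi+\kappa\}^2+\lambda^2-1-\kappa^2,\qquad\lambda_\xi=\Big(1-\frac{\alpha}{1+\xi^2}\Big)^{1/2},$$
$$c^*(\alpha,\kappa)=\max\Big\{0,\ \max_{0\le\xi\le\kappa}c_\xi(\lambda_\xi)\Big\}.$$
Let $W$ be twice the difference between the minima of (2.1) for models 1 and $M$, divided by $q\sigma^2$. Define
$$\widehat\Theta_\alpha=(1-\widehat\lambda)\widehat\Theta_{(1)}+\widehat\lambda\widehat\Theta_{(M)},\qquad
\widehat\lambda=\begin{cases}(1-\alpha/W)_+^{1/2},&W\le1+\kappa_q^2+q^{-1/4},\\ 1,&\text{otherwise.}\end{cases} \tag{3.4}$$
This weight uses $\sigma^2$ and $\kappa_q$, so it requires a stated contamination level.

**Theorem 4.** *Suppose that Assumption 5 holds, and let $0<\alpha\le1$. The following hold as $q\to\infty$.*

*(a) Any estimators with $\liminf\mathsf G\ge\alpha$ have $\liminf\mathsf C\ge c^*(\alpha,\kappa)$.*

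*(b) $\mathsf G(\widehat\Theta_\alpha)\to\alpha$ and $\mathsf C(\widehat\Theta_\alpha)\to c^*(\alpha,\kappa)$.*

*(c) If $M=2$, then $\mathsf G(\widehat\Theta_J)\to1$ and $\mathsf C(\widehat\Theta_J)\to\{(1+4\kappa^2)^{1/2}-1\}/2>c^*(1,\kappa)$.*

*(d) $c^*(\alpha,\kappa)=0$ if and only if $\alpha\le\alpha^*(\kappa)$, where*
$$\alpha^*(\kappa)=\begin{cases}1,&\kappa^2\le(7+\sqrt{17})/16,\\ 8\kappa^2(1-\kappa^2)/(1+\kappa^2),&(7+\sqrt{17})/16<\kappa^2<1,\\ 0,&\kappa^2\ge1.\end{cases}$$

*Proof.* Given in Section S5. □

By Theorem 2, a positive gain has a positive cost for each fixed $q$. Theorem 4 shows that for $\kappa<1$ and $\alpha\le\alpha^*(\kappa)$, this cost can be made negligible in high dimension. The jackknife weight does not achieve this.

For $\kappa\ge1$, every nonvanishing gain has a nonvanishing cost. Since $\gamma^2\ge\operatorname{tr}\Sigma>q\sigma^2$, we have $\kappa_q>r$. So under Assumption 5, $\sqrt n$ expected outliers always reach the threshold, whatever the loss and the leverage weight. Table 1 evaluates the formulas.

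Table 1: Limiting gains and costs in Theorem 4

| $\kappa$ | 0.5 | 0.8 | 0.9 | 1 | 2 |
|---|---|---|---|---|---|
| Gain available at vanishing cost, $\alpha^*(\kappa)$ | 1 | 1 | 0.68 | 0 | 0 |
| Least cost of gain one, $c^*(1,\kappa)$ | 0 | 0 | 0.07 | 0.17 | 0.78 |
| Cost of RJMA with $M=2$ | 0.21 | 0.44 | 0.53 | 0.62 | 1.56 |

## 4. Concluding remarks

Under contamination, the possibility of a uniform gain from averaging depends on the shape of the bias set. When the effective dimension exists, it takes the place of the number of parameters in Stein's theorem. Standard leverage weights can make it at most two however many covariates there are. Averaging then involves a trade-off, which Theorem 4 solves in the isotropic case.

The results have limits. The lower bounds over all estimators use the freedom of $g$, and we make no such claim for a parametric clean model, where part of the contamination can be detected. The volume test leaves open the sets for which $t^{1-p}v(t)$ diverges very slowly. Theorems 3 and 4 exclude the absolute loss. Theorem 4 takes $n\to\infty$ before $q\to\infty$, and a version with jointly growing $n$ and $q$ and an unknown contamination level would be of interest.

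## Supplementary Material

### S1. Proof of Theorem 1

The proof reduces the theorem to the differential inequality
$$\operatorname{div}\beta+\Psi(\beta)\le0\quad\text{on }\mathbb R^p. \tag{S.1}$$
The reduction follows the information inequality method of Hodges and Lehmann (1951) and Stein (1956), and uses the identity of Stein (1981). The link between admissibility and recurrence is due to Brown (1971). Lemma S1 is an anisotropic analogue of the volume tests for recurrence (Grigor'yan, 1999). Lemma S2 adapts the method of random paths (Lyons and Peres, 2016, Chapter 2).

The function $\Psi(a)-\|a\|^2$ is a maximum of affine functions and vanishes at $0$. Hence, for $t>0$, $K_t$ is compact and convex with $0$ in its interior, and
$$(s/t)K_t\subset K_s\subset K_t,\qquad0<s<t. \tag{S.2}$$

**Lemma S1.** *Under (3.1), the only bounded $C^1$ solution $\beta:\mathbb R^p\to\mathbb R^p$ of (S.1) is $\beta=0$.*

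*Proof.* As $p\ge2$, (3.1) forces $v(t)\to0$. So the open set $\{\Psi<0\}$ is empty. For $0<\eta<1$, convexity gives
$$0\le\Psi(\eta a)\le\eta\Psi(a)-\eta(1-\eta)\|a\|^2 .$$
Therefore $\Psi(a)\ge\|a\|^2$, and $K_t$ lies in the ball of radius $\sqrt t$.

Put $L_t=K_t/t$. By (S.2), these sets increase as $t\downarrow0$. By (3.1), there are $t_j\downarrow0$ and $C_0<\infty$ with $t_j\operatorname{vol}(L_{t_j})\le C_0$. Replacing $\beta(x)$ by $\beta(-x)$, we may assume $\Psi(\beta)\le\operatorname{div}\beta$. Define
$$\nu(\Omega)=\int_\Omega\Psi(\beta)\,dx,\qquad N(A)=\sup_{t>0}\nu(AL_t)\quad(A>0).$$
We show that $N$ grows at most polynomially and at least geometrically.

*Step 1: a basic inequality.* We claim that for every convex body $\Omega$ and all $t,\eta>0$,
$$(1+\eta)\nu(\Omega)\le\nu(\Omega+\eta L_t)+t\operatorname{vol}(\Omega+\eta L_t). \tag{S.3}$$
Let $D(x)=\min\{s\ge0:x\in\Omega+sK_t\}$. Then $D(x+sa)\le D(x)+s$ for $a\in K_t$ and $s\ge0$. So $D$ is Lipschitz, and at each point of differentiability $a^T\nabla D\le1$ for all $a\in K_t$. By convexity, $\beta/\{1+\Psi(\beta)/t\}\in K_t$. Hence $\beta^T\nabla D\le1+\Psi(\beta)/t$ almost everywhere.

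The function $\chi=(1-tD/\eta)_+$ equals one on $\Omega$ and vanishes outside $\Omega'=\Omega+\eta L_t$. Integrating by parts,
$$\nu(\Omega)\le\int\chi\operatorname{div}\beta=\frac t\eta\int_{\Omega'\setminus\Omega}\beta^T\nabla D\le\frac{t\operatorname{vol}(\Omega')+\nu(\Omega')-\nu(\Omega)}{\eta}.$$
This is (S.3).

*Step 2: polynomial growth.* Take $t=t_j$, $\eta=1$ and $\Omega=AL_t$. Then
$$2\nu(AL_t)\le\nu\{(A+1)L_t\}+C_0(A+1)^p .$$
Iterate this inequality. Since $\beta$ is bounded, $2^{-i}\nu\{(A+i)L_t\}\to0$ as $i\to\infty$. Letting $j\to\infty$ afterwards gives
$$N(A)\le C_0\sum_{i\ge1}2^{-i}(A+i)^p\le C(A+1)^p. \tag{S.4}$$

*Step 3: geometric growth.* Fix $s>0$ and $\eta\le1$. Let $\Omega=AL_s$ and $t=t_j<s$. Minkowski's formula states that
$$\operatorname{vol}(\Omega+\eta L_t)=\sum_{i=0}^p\binom pi\eta^i\,\mathsf V_i ,$$
where $\mathsf V_i$ is the mixed volume of $p-i$ copies of $\Omega$ and $i$ copies of $L_t$. Mixed volumes are monotone and positively homogeneous in each argument (Schneider, 2014, Section 5.1).

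As $j\to\infty$, we have $t\mathsf V_0\to0$. Also $t\mathsf V_1=O(\sqrt t)$, because $tL_t=K_t$. For $i\ge2$, the inclusion $\Omega\subset AL_t$ gives $t\mathsf V_i\le C_0A^{p-i}$. Moreover, $\Omega+\eta L_t\subset(A+\eta)L_t$. Let $j\to\infty$ in (S.3) and take the supremum over $s$. This yields
$$(1+\eta)N(A)\le N(A+\eta)+C_0\eta^2(A+1)^p .$$
Applying this $l$ times with $\eta=1/l$ gives $N(A+1)\ge2N(A)-3C_0(A+2)^p/l$. Thus $N(A+1)\ge2N(A)$ for all $A>0$.

Together with (S.4), this forces $N\equiv0$. The sets $AL_t$ cover $\mathbb R^p$ and $\Psi(\beta)\ge\|\beta\|^2$, so $\beta=0$. □

**Lemma S2.** *Under (3.2), there is a bounded $C^1$ map $\beta$ with bounded derivative for which (S.1) is strict at every point.*

*Proof.* By (S.2), $tv(t)$ is continuous and increases strictly from $0$ to $\infty$. Define $t_j$ for $j\ge0$ by $t_jv(t_j)=2^{-jp}$. Since $\sum_j2^j\mathrm I_{\{t\le t_j\}}\le2\{tv(t)\}^{-1/p}$, condition (3.2) gives $\sum_j2^jt_j<\infty$.

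Let $\zeta_j$ be independent and uniform on $K_{t_j}$. For $2^j\le s<2^{j+1}$, put $\zeta(s)=\zeta_j$ and $t(s)=t_j$. Define
$$X(s)=-\int_1^s\zeta(u)\,du,\qquad\omega(s)=c\exp\Big\{\int_1^st(u)\,du\Big\},$$
with $c>0$. The function $\omega$ is bounded.

Let $\pi$ be the standard normal density on $\mathbb R^p$, and put $f_s(x)=\mathrm E\,\pi\{x-X(s)\}$. For $j\ge1$ and $2^j\le s<2^{j+1}$, the vector $X(s)$ has the independent summand $-2^{j-1}\zeta_{j-1}$, whose density is at most $t_{j-1}$. Hence
$$f_s(x)\le t_{j-1},\qquad\mathrm E\|\nabla\pi\{x-X(s)\}\|\le Ct_{j-1}.$$
These bounds are integrable over $s\ge2$. Choose $c$ so small that $\int_2^\infty\omega(s)f_s(x)\,ds\le1$ for all $x$, and set
$$\beta(x)=\int_2^\infty\omega(s)\,\mathrm E\big[\zeta(s)\pi\{x-X(s)\}\big]\,ds .$$
By the same bounds, $\beta$ is $C^1$, bounded, and has a bounded derivative.

Apply Jensen's inequality, placing the remaining mass at $0$, where $\Psi$ vanishes. This gives
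$$\Psi\{\beta(x)\}\le\int_2^\infty\omega(s)t(s)f_s(x)\,ds=\int_2^\infty\omega'(s)f_s(x)\,ds .$$
On the other hand, $\partial_s\pi\{x-X(s)\}=\zeta(s)^T\nabla\pi\{x-X(s)\}$ for almost every $s$, and $f_s\to0$ as $s\to\infty$. So
$$\operatorname{div}\beta(x)=\int_2^\infty\omega(s)\,\partial_sf_s(x)\,ds=-\omega(2)f_2(x)-\int_2^\infty\omega'(s)f_s(x)\,ds .$$
Adding the two displays gives $\operatorname{div}\beta+\Psi(\beta)\le-\omega(2)f_2<0$. □

*Proof of Theorem 1.* (a) Let $B(\mu)=\mathrm E_\mu U-\mu$. The hypothesis says that
$$\operatorname{tr}\operatorname{Var}_\mu(U)+\|B(\mu)+rb\|^2\le R_r^0$$
for all $\mu$ and all $b\in\mathcal B$. In particular, $B$ is bounded. By differentiation under the integral in the normal family, $B$ is smooth and its Jacobian $\dot B$ satisfies $\operatorname{Cov}_\mu(U-Y,Y)=\dot B\Sigma$. Expand the variance of $U=Y+(U-Y)$ and maximise over $b$. This gives
$$\operatorname{tr}\operatorname{Var}_\mu(U-Y)+2\operatorname{tr}(\dot B\Sigma)+r^2\Psi(B/r)\le0. \tag{S.5}$$
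Thus $\beta(x)=r^{-1}B(2\Sigma x/r)$ solves (S.1). Lemma S1 gives $B=0$, and (S.5) then gives $U=Y$ almost surely.

(b) Take $\beta$ from Lemma S2 and put $\delta(y)=y+r\beta(r\Sigma^{-1}y/2)$. By Gaussian integration by parts,
$$\mathrm E_{\theta+rb}\|\delta(Y)-\theta\|^2\le R_r^0+r^2\,\mathrm E_{\theta+rb}\big[\{\operatorname{div}\beta+\Psi(\beta)\}(r\Sigma^{-1}Y/2)\big].$$
The last expectation is negative and continuous in $b$, and $\mathcal B$ is compact. □

### S2. Proofs of Proposition 1 and Theorem 2

Write $\Theta_n(u)=\Theta_0+n^{-1/2}H^{-1/2}u$ and
$$\ell_n(u;z)=h(x)\big[\rho\{y-x^T\Theta_n(u)\}-\rho(\varepsilon)\big].$$
This function is convex in $u$ with Lipschitz constant $\gamma/\sqrt n$. Also $\sqrt n\,\ell_n(u;z)\to-u^T\varphi(z)$ for $P$-almost every $z$. By Assumption 2 and dominated convergence,
$$n\,\mathrm{FPE}_{P_{n,g}}\{\Theta_n(u)\}\to\|u\|^2/2-u^T\theta_g,\qquad\theta_g=\mathrm E_P(g\varphi). \tag{S.6}$$
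By convexity, the convergence is locally uniform and the minima converge. Convexity also bounds the left side from below outside large balls. Hence, for each $c$,
$$\min[c,L_{n,g}\{\Theta_n(u)\}]\to\min(c,\|u-\theta_g\|^2)\quad\text{uniformly in }u\in\mathbb R^p. \tag{S.7}$$

Put $U_n=\sqrt nH^{1/2}(T_n-\Theta_0)$ and $Y_n=n^{-1/2}\sum_i\varphi(z_i)$. Let $\mathcal B_0$ be the set of vectors $\mathrm E_P(f\varphi)$, where $f$ is a bounded probability density with respect to $P$. This set is convex, and by Assumption 3 it is dense in $\mathcal B$.

**Lemma S3.** *Suppose that Assumptions 1–3 hold.*

*(a) If $\delta$ is continuous almost everywhere and $U_n=\delta(Y_n)+o_p(1)$ under every sequence $G_{n,g,Q_n}$, then $R_r(g,T)=\mathcal R_r(\theta_g,\delta(Y))$.*

*(b) If $U_n=Y_n+o_p(1)$ under $P$, then $R_r(g,T)\ge R_r^0$ for all $g$.*

*(c) Suppose that $R_r(g,T)\le\bar R(\theta_g)<\infty$ for all $g$. Then $(U_n,Y_n)$ is tight under $P$. For each subsequential limit $(U,Y)$, the conditional law of $U$ given $Y$ defines a randomised estimator with $\mathcal R_r(\theta,U)\le\bar R(\theta)$ for all $\theta$.*

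*Proof.* (a) Every sequence $Q_n$ has a subsequence along which $\mathrm E_{Q_n}\varphi$ tends to some $b\in\mathcal B$, and every $b\in\mathcal B$ arises in this way. Since $\varphi$ is bounded, $Y_n$ then tends in law to $\mathcal N(\theta_g+rb,\Sigma)$. Apply (S.7), and interchange the suprema over $c$ and $b$.

(b) If $dQ=f\,dP$ with $f$ bounded, the law of the sample under (2.2) is contiguous to its law under $P$. So $U_n=Y_n+o_p(1)$ there as well. This gives $R_r(g,T)\ge\operatorname{tr}\Sigma+r^2\|b\|^2$ for all $b\in\mathcal B_0$.

(c) Tightness follows from (S.7) with $g=0$ and $Q=P$. Given $\theta$ and $b=\mathrm E_P(f\varphi)\in\mathcal B_0$, put
$$\mu=\theta+rb,\qquad g=\mu^T\Sigma^{-1}\varphi-r(f-1),\qquad dQ=f\,dP .$$
Then $g\in\mathcal G$ and $\theta_g=\theta$, and
$$dG_{n,g,Q}/dP=1+\mu^T\Sigma^{-1}\varphi/\sqrt n-rg/n .$$
Under $P$, the log likelihood ratio of the sample is therefore $\mu^T\Sigma^{-1}Y_n-\mu^T\Sigma^{-1}\mu/2+o_p(1)$.

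By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law of $(U_n,Y_n)$ under $G_{n,g,Q}$ is the law of $(U,Y)$ tilted by the limiting likelihood ratio. Under the tilted law, $Y\sim\mathcal N(\mu,\Sigma)$ and the conditional law of $U$ given $Y$ is unchanged. By (S.7) and monotone convergence, $\mathrm E_{\theta+rb}\|U-\theta\|^2\le\bar R(\theta)$. Fatou's lemma extends this to all $b\in\mathcal B$. □

*Proof of Proposition 1.* Fix $g$ and a sequence $Q_n$. Draw a clean sample $z_i^\circ$ from $P_{n,g}$, and replace each point independently with probability $r/\sqrt n$ by a draw from $Q_n$. Let $N_n$ be the number of replacements. The vector $Z_n=n^{-1/2}\sum_i\varphi(z_i^\circ)-\theta_g$ has mean zero, and $\mathrm E\|Z_n\|^2\to\operatorname{tr}\Sigma$.

The variance of $\sqrt n\,\ell_n(u;z_i^\circ)+u^T\varphi(z_i^\circ)$ tends to zero. The sum of $\ell_n(u;z_i^\circ)$ over the replaced indices has conditional mean and variance $O(N_n/n)$. By (S.6), the retained points therefore contribute
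$$\|u\|^2/2-u^T(\theta_g+Z_n)+o_p(1)$$
to $\sum_i\ell_n(u;z_i)$. The remainder is locally uniform by the convexity lemma (Pollard, 1991). The outliers contribute a convex function $C_n(u)$, which is independent of $Z_n$ and has Lipschitz constant $\gamma N_n/\sqrt n$.

Let $y+b_n(y)$ minimise $\|u-y\|^2/2+C_n(u)$ over $u$. This objective is strongly convex and the sample objective is convex, so
$$\sqrt nH^{1/2}(\widehat\Theta_{(M)}-\Theta_0)=\theta_g+Z_n+b_n(\theta_g+Z_n)+o_p(1). \tag{S.8}$$
We have $\|b_n\|\le\gamma N_n/\sqrt n$. Proximal maps are nonexpansive, so $\{b_n(y)-b_n(y')\}^T(y-y')\le0$. By independence,
$$\mathrm E\,Z_n^Tb_n(\theta_g+Z_n)\le\mathrm E\,Z_n^Tb_n(\theta_g)=0 .$$
Hence
$$\mathrm E\|Z_n+b_n(\theta_g+Z_n)\|^2\le\mathrm E\|Z_n\|^2+\gamma^2\mathrm EN_n^2/n\to R_r^0 .$$
With (S.7), this proves the upper bound.

Taking $r=0$ and $g=0$ in (S.8) shows that the full-model estimator has $U_n=Y_n+o_p(1)$ under $P$. Lemma S3(b) gives the lower bound. □

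*Proof of Theorem 2.* (a) By Lemma S3(c) and Theorem 1(a), every subsequential limit has $U=Y$. So $U_n=Y_n+o_p(1)$ under $P$, as for the full-model estimator. Lemma S3(b) gives equality of the risks.

(b) Take $T_n=\Theta_n\{\delta(Y_n)\}$ with $\delta$ from Theorem 1(b), and apply Lemma S3(a). □

### S3. Proof of Corollary 1

(a) The largest volume of a simplex contained in $K_t$ is within a factor of $v(t)$ that depends only on $p$. By the Tarski–Seidenberg theorem, it is a positive semialgebraic function of $t$. Such a function is asymptotic to a constant multiple of a power of $t$ as $t\downarrow0$ (Bochnak et al., 1998). If $v(t)\asymp t^{p-d^*/2}$, then (3.1) holds for $d^*\le2$ and (3.2) holds for $d^*>2$.

(b) Write $a=a'+a''$, with $a'$ in the span of $\mathcal F$ and $a''$ orthogonal to it. By symmetry,
$$\Psi(a)\ge\|a\|^2+2\max_{b\in\mathcal F}|a^Tb|\ge\|a''\|^2+c\|a'\|$$
for some $c>0$. Hence $v(t)\le Ct^{p-d/2}$.

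(c) In both cases $\|b\|^2+c\|b''\|^2\le\gamma^2$ on $\mathcal B$ for some $c>0$. For an ellipsoid this is seen in principal axes. For a polytope it suffices to check the vertices. It follows that
$$\Psi(a)\le\|a\|^2+2\gamma\|a'\|+\|a''\|^2/c .$$
This gives $v(t)\ge c't^{p-d/2}$ for small $t$, matching the upper bound in (b). □

### S4. Proof of Theorem 3

(a) The leave-one-out expansion below is of the type used by Stone (1977). For $a$ of the dimension of model $m$, let
$$S_n(a)=n^{-1/2}\sum_ih_m(x_i)\psi(\varepsilon_i-x_{i(m)}^Ta/\sqrt n)x_{i(m)} .$$
Then $S_n(a)-S_n(a')=-\widehat H(a,a')(a-a')$. Here $\widehat H$ is the sample mean of $h_m(x)x_{(m)}x_{(m)}^T$ times a difference quotient of $\psi$.

By Assumption 4, the summands of $\widehat H$ are uniformly bounded. For $P$-almost every $z$ they converge to $h_m(x)\psi'(\varepsilon)x_{(m)}x_{(m)}^T$, uniformly for bounded $a,a'$. Since $G_{n,g,Q_n}\to P$ in total variation, $\widehat H=H_m+o_p(1)$ uniformly on bounded sets.

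We have $S_n(0)=O_p(1)$, and deleting an observation changes $S_n$ uniformly by $O(n^{-1/2})$. By convexity, the rescaled fit $\widehat a$ and all its leave-one-out versions $\widehat a^{[-i]}$ are therefore uniformly $O_p(1)$. Their score equations are
$$S_n(\widehat a)=0,\qquad S_n(\widehat a^{[-i]})=n^{-1/2}\{h_m(x_i)\psi(\varepsilon_i)x_{i(m)}+O_p(n^{-1/2})\}.$$
In the coordinates $u=\sqrt nH^{1/2}(\Theta-\Theta_0)$ this gives, uniformly in $i$,
$$\widehat u_m=Y_{nm}+o_p(1),\qquad\widehat u_m^{[-i]}-\widehat u_m=-n^{-1/2}\{\varphi_m(z_i)+o_p(1)\}. \tag{S.9}$$
For the full model we also have, uniformly in $z$ and for bounded $u$,
$$\nabla\ell_n(u;z)=-n^{-1/2}\{\varphi(z)+O(n^{-1/2})\},\qquad\sum_i\ell_n(u;z_i)=\|u\|^2/2-u^TY_n+o_p(1). \tag{S.10}$$

Put $\widehat u_w=\sum_mw_m\widehat u_m$. By (S.9) and (S.10), uniformly in $w\in\mathcal W$,
$$\mathrm{RCV}_n(w)-\sum_ih(x_i)\rho(\varepsilon_i)=\sum_i\ell_n(\widehat u_w;z_i)+\frac1n\sum_i\sum_mw_m\varphi(z_i)^T\varphi_m(z_i)+o_p(1).$$
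Up to a term free of $w$, the right side is $J(w)/2+o_p(1)$, with $J$ evaluated at $u_m=Y_{nm}$.

The first-order condition for (3.3) gives
$$J(w)-J(w^*)\ge\Big\|\sum_m(w_m-w_m^*)u_m\Big\|^2 .$$
This proves the stated expansion and the uniqueness of $\delta_J$. Uniqueness and the compactness of $\mathcal W$ give continuity. Joint normality follows from the central limit theorem for bounded arrays.

(b)(i) At the vertex $w_M=1$, the derivative of $J$ towards vertex $m$ is $-2\tau_m$. So $w_M^*<1$. Let $\Pi$ be the orthogonal projection on $V_{M-1}^\perp$. When $u_m\in V_m$ for all $m$, nestedness gives
$$\Pi(u_M-\delta_J)=(1-w_M^*)\Pi u_M .$$
This is almost surely nonzero under the limiting normal law. Thus $\widehat\Theta_J-\widehat\Theta_{(M)}$ is not $o_p(n^{-1/2})$ under $P$, and Theorem 2(a) gives the claim.

(b)(ii) Let $\Pi_m$ be the orthogonal projection on $V_m^\perp$. Now $\varphi-\varphi_m=\Pi_m\varphi$, and $\tau_m=\operatorname{tr}(\Pi_m\Sigma)>0$ for $m<M$. The limiting rule is $y-\Delta(y)$, where $\Delta(y)=\sum_{m<M}w_m^*\Pi_my$ is continuous.

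Put $s=\sum_{m<M}w_m^*$, which is positive as in (i). Comparison with the vertex $w_M=1$ gives $\|\Delta\|^2\le2s\max_m\tau_m$, so $\Delta$ is bounded. On a conic neighbourhood of $-b$,
$$y^T\Delta(y)=\sum_{m<M}w_m^*\|\Pi_my\|^2\ge cs\|y\|^2>0 .$$
These two inequalities give $s\le C\|y\|^{-2}$ and $\|\Delta(y)\|\le C\|y\|^{-1}$ on the cone. For large $y$ in the cone, the constraint $s\le1$ is therefore slack. Rescaling the weights by $\lambda^{-2}$ then shows that $\Delta(\lambda y)=\Delta(y)/\lambda$ for $\lambda\ge1$.

Fix a large $\lambda_0$ and put $\Delta_0=\lambda_0\Delta(-\lambda_0b)$, so that $b^T\Delta_0<0$. For $Z\sim\mathcal N(0,\Sigma)$, we have $\lambda\Delta(Z-\lambda b)\to\Delta_0$ as $\lambda\to\infty$. The convergence holds in $L^2$. Indeed, the variable is bounded when $\|Z\|\le c\lambda$, and is $O(\lambda)$ on the complementary event, which has exponentially small probability. At $\theta=-(\lambda+r)b$,
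$$\mathcal R_r(\theta,Y-\Delta(Y))\ge\mathrm E\|Z+rb-\Delta(Z-\lambda b)\|^2=R_r^0-2r\,b^T\Delta_0/\lambda+o(1/\lambda).$$
This exceeds $R_r^0$ for large $\lambda$. Apply Lemma S3(a) with $g=\theta^T\Sigma^{-1}\varphi$. □

### S5. Proof of Theorem 4

Rescale so that $\sigma=1$. Subscripts 1 and 2 now denote components in $V_1$ and $V_1^\perp$. We absorb $r$ into the bias. Thus
$$Y=\mu+Z,\qquad\mu=\theta+b,\qquad\|b\|\le\kappa_q\sqrt q,$$
with $Z$ standard normal, and $R_r^0=k+q(1+\kappa_q^2)$.

(a) We explain one law of the data in two ways, in the spirit of the constrained risk inequality of Brown and Low (1996). We may assume that $\mathsf C$ is finite. By Theorem 2(a) and Corollary 1(b), $\mathsf C\ge0$. Lemma S3(c) gives a rule $U$ whose risk is at most $R_r^0-q\mathsf G$ on $V_1$ and at most $R_r^0+q\mathsf C$ everywhere.

Fix $0<\xi<\kappa$ and take $q$ large. Let $\mu_1\sim\mathcal N(0,kI_k)$. Independently, let $\mu_2$ be uniform on the sphere of radius $\xi\sqrt q$. Expectations below include this prior. The normal Bayes risk gives $\mathrm E\|U_1-\mu_1\|^2\ge k^2/(k+1)\ge k-1$.

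First take $b_2=\mu_2$. Let $b_1$ be a fixed vector of squared length $(\kappa_q^2-\xi^2)q$ times an independent random sign. Then $\theta\in V_1$, and the risk bound gives
$$\mathrm E\|U_2\|^2\le q(1+\xi^2-\mathsf G)+1. \tag{S.11}$$
Next take $b_1=0$ and $b_2=-\kappa_q\mu_2/\xi$. The law of the data is the same, and
$$\mathrm E\|U_2-(1+\kappa_q/\xi)\mu_2\|^2\le q(1+\kappa_q^2+\mathsf C)+1. \tag{S.12}$$

Given $Y$, the cosine $X$ of the angle between $\mu_2$ and $Y_2$ has density proportional to $e^{\chi x}(1-x^2)^{(q-3)/2}$, where $\chi=\xi\sqrt q\|Y_2\|$. Put $A=\mathrm E(X\mid Y)\in[0,1)$. Integration by parts gives
$$(q-1)A=\chi\,\mathrm E(1-X^2\mid Y)\le\chi(1-A^2).$$
Since $\chi/q\to\xi(1+\xi^2)^{1/2}$ in probability, $A\le\xi(1+\xi^2)^{-1/2}+o_p(1)$. Also $\|\mathrm E(\mu_2\mid Y)\|=\xi\sqrt qA$.

Define $\lambda\ge0$ by $\mathrm E\|U_2\|^2=q\lambda^2(1+\xi^2)$. By (S.11), $\limsup\lambda\le\lambda_\xi$. By the Cauchy–Schwarz inequality,
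$$\mathrm E\,U_2^T\mu_2=\mathrm E\,U_2^T\mathrm E(\mu_2\mid Y)\le q\{\lambda\xi^2+o(1)\}.$$
Expanding (S.12) now yields
$$\mathsf C\ge\lambda^2(1+\xi^2)-2\lambda\xi(\xi+\kappa)+(\xi+\kappa)^2-1-\kappa^2+o(1)=c_\xi(\lambda)+o(1).$$
The function $c_\xi$ is convex and $c_\xi(1)=0$. So if $c_\xi(\lambda_\xi)>0$, it is strictly decreasing on $[0,\lambda_\xi]$, and $\liminf\mathsf C\ge c_\xi(\lambda_\xi)$. Maximising over $\xi$, with continuity at the endpoints, proves (a).

(b) and (c). By (S.9), (S.10) and Lemma S3(a), we may work with the Gaussian rules $\delta=(Y_1,\widehat\lambda Y_2)$ and $W=\|Y_2\|^2/q$. The weight $\widehat\lambda$ is given by (3.4) for $\widehat\Theta_\alpha$. By Theorem 3(a), it is $(1-1/W)_+$ for RJMA. Put $s=1-\widehat\lambda$ and
$$D=\frac{\|\delta-\theta\|^2-\|Y-\theta\|^2}{q}=s^2W-\frac{2s}{q}Y_2^T(Z_2+b_2).$$
The normalised excess risk at $(\theta,b)$ is $\mathrm ED+\|b\|^2/q-\kappa_q^2$. It is at most $\mathrm ED$, with equality for biases of maximal length. For both rules $s\sqrt W$ is bounded, so $D$ is uniformly integrable. It suffices to consider sequences $(\theta,b)$ with $\|\mu_2\|/\sqrt q\to\xi\in[0,\infty]$.

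*The costs.* If $\xi=\infty$, then $s\sqrt W\to0$, and so $D\to0$ in probability. If $\xi<\infty$, then $W\to1+\xi^2$ and $Y_2^TZ_2/q\to1$ in probability, and $Y_2^Tb_2/q\ge-\kappa\xi+o_p(1)$. Hence
$$D\le s^2(1+\xi^2)+2s(\kappa\xi-1)+o_p(1)=c_\xi(\widehat\lambda)+o_p(1).$$
Equality holds when $b$ has maximal length and is opposite to $\mu_2$.

For (3.4) with $\xi>\kappa$, we have $\widehat\lambda=1$ with probability tending to one. With $\xi\le\kappa$, the weight is either $1$ or $\lambda_\xi+o_p(1)$. So $\limsup\mathsf C(\widehat\Theta_\alpha)\le c^*(\alpha,\kappa)$.

For RJMA, $\widehat\lambda\to\xi^2/(1+\xi^2)$, and the cost tends to
$$\max_{\xi\ge0}\frac{2\kappa\xi-1}{1+\xi^2}=\frac{(1+4\kappa^2)^{1/2}-1}{2}>0 .$$
When $\alpha=1$ and $\xi>0$, we have $\xi^2/(1+\xi^2)<\lambda_\xi$. The strict monotonicity in (a) then shows that this limit exceeds $c^*(1,\kappa)$.

*The gains.* If $\theta\in V_1$, then $\mu_2=b_2$. So $D=(\widehat\lambda^2-1)W$ and $W\le1+\kappa_q^2+O_p(q^{-1/2})$.

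For (3.4), it follows that $D=-\min(\alpha,W)$ with probability tending to one, and so $D\to-\alpha$. Thus $\mathsf G(\widehat\Theta_\alpha)\to\alpha$, and (a) completes the proof of (b).

For RJMA, $D\to-2+1/(1+\xi^2)\le-1$. Equality holds for a maximal bias lying in $V_1$. So $\mathsf G(\widehat\Theta_J)\to1$.

(d) We have
$$c_\xi(\lambda)=(1+\xi^2)(1-\lambda)(\lambda^-_\xi-\lambda),\qquad\lambda_\xi^-=\frac{\xi^2+2\kappa\xi-1}{1+\xi^2}.$$
So $c^*(\alpha,\kappa)=0$ exactly when $\lambda_\xi\ge\lambda_\xi^-$ on $[0,\kappa]$. If $\kappa\ge1$, this fails at $\xi=\kappa$, where $\lambda^-_\kappa\ge1$. If $\kappa^2\le1/3$, it holds because $\lambda^-_\xi\le0$ on $[0,\kappa]$.

In the remaining case, $\lambda^-_\xi$ has a zero $\xi_0\in(0,\kappa)$, and the requirement is
$$4\xi(\xi+\kappa)(1-\kappa\xi)-\alpha(1+\xi^2)\ge0\qquad(\xi_0\le\xi\le\kappa).$$
This cubic is negative at $0$ and near $+\infty$, and it has a negative root. So the positive $\xi$ at which it is nonnegative form an interval, and this interval contains $\xi_0$. It is therefore enough to check $\xi=\kappa$, which gives
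$$\alpha\le8\kappa^2(1-\kappa^2)/(1+\kappa^2).$$
For $\kappa^2>1/3$, this bound is at least one exactly when $\kappa^2\le(7+\sqrt{17})/16$. □
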